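# On the Positional Geometry of Finite-State Corpora

Claude

*Autonomous unpublished manuscript*

## Abstract

Each position in a text has its own distribution of words. As the position advances, these distributions trace a curve, and it has been proposed that a positional encoding should copy the Hellinger distances between its points. This paper asks how complicated the curve can be when the corpus comes from a source with $S$ states, such as a hidden Markov model.

The question is answered in three steps. First, how fast can the curve move? In continuous time, the Fisher information about the elapsed time $t$ is at most $(S-1)^2/t^2$ (Theorem 1). Second, how long can it be? The *Positional Length Theorem* (Theorem 4) shows that a source which keeps its state with probability at least $\alpha$ traces a curve of total length $O(S/\alpha)$, and that this order is attained. Third, how many dimensions does an encoding need? For a fixed additive accuracy at all positions simultaneously, the worst case is $\Theta(\log S)$ when $\alpha>0$ is fixed, and $\Theta(\sqrt{S\log S})$ for unrestricted sources (Theorem 10).

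None of these bounds depends on the context length, the vocabulary or the mixing time. As a byproduct, a unary probabilistic automaton with $S$ states and an $\varepsilon$-isolated cut point is shown to have an equivalent deterministic automaton with at most $e^{(1+o(1))\sqrt{S\log S}}/\varepsilon$ states.

## 1 Introduction

Cirrincione (2026) associates with position $i$ of a corpus the marginal token distribution $\mu_i$, and calls an encoding *information-optimal* when $\|p_i-p_j\|=d_H(\mu_i,\mu_j)$. On film reviews of length 256, this encoding is found to have rank 254, which is read as evidence that longer contexts call for a richer geometry.

The distributions $\mu_i$ are not arbitrary, however, if the same rules generate the text at every position. It is therefore natural to ask how much positional geometry a fixed set of rules can create. Here the rules are those of a source with $S$ states. Mixing estimates give no uniform answer, since such a source can be arbitrarily slow and can have $S-1$ unrelated time scales. A volume argument is uniform, but it allows exponentially many distinguishable positions.

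**How fast can positional statistics change?** Their speed at time $t$ is at most of order $S/t$, whatever the transition rates (Theorem 1). This is the right order, but it is not integrable, so it does not bound the total change.

**How much can they change in total?** For a *lazy* source, which keeps its state with probability at least $\alpha$ at each step, the whole infinite curve has length $O(S/\alpha)$ (Theorem 4). An arbitrary source may rotate forever. Its positions nevertheless split into at most $g(S)$ residue classes, each of which has length $O(S)$ after polynomially many terms (Theorem 8). Here $g$ is Landau's function, and the number $g(S)$ cannot be lowered.

**How many dimensions are needed?** The worst case has order $\log S$ for lazy sources and $\sqrt{S\log S}$ in general (Theorem 10). For lazy sources, the spectrum used in classical multidimensional scaling (MDS) also has a tail bound independent of the context length (Proposition 11).

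**Relationship to earlier work.** Ito and Dechant (2020) proved that the Fisher information about time decreases along a Markov process. Theorem 1 starts from their dissipation formula and obtains a rate from the number of states alone. Bounds in terms of the number of states are known for eigenvalues (Dmitriev and Dynkin, 1946) and for hitting times (Aldous and Shepp, 1987; Norris, Peres and Zhai, 2017).

For lazy chains on arbitrary state spaces, consecutive laws differ by $O(t^{-1/2})$ in total variation, an estimate going back to Foguel and Weiss (1973). That rate is not summable, and the linear length bound appears to be new even in total variation.

Landau's function is familiar from unary automata (Chrobak, 1986; Milani and Pighizzini, 2001), where it governs the eventual period. Theorem 8 also controls the arbitrarily long transient. Only definitions are taken from Cirrincione (2026), and other borrowed tools are credited where they are used.

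**Hierarchy of contributions.** Theorem 1 is elementary. Theorem 4 is the central result and rests on the four lemmas of Appendix A. Theorem 8 removes laziness, using Appendix B. Theorem 10 draws the conclusion for encodings, and Section 6 supplies all the lower bounds.

## 2 Background and Notation

**Finite-state sources.** A source with $S\ge2$ states consists of an initial law $\nu$, an $S\times S$ stochastic matrix $K$, and a stochastic emission matrix $O$ from states to a finite vocabulary. Laws are row vectors. The state laws and the positional distributions are
$$\nu_t=\nu K^t\quad(t\ge0),\qquad \mu_i=\nu_{i-1}O\quad(i\ge1).$$
This covers hidden Markov models, probabilistic automata and $m$-gram models. The chain of states is written $(X_t)$. For $0<\alpha\le\frac12$, the source is *$\alpha$-lazy* if $K(x,x)\ge\alpha$ for every $x$.

**Hellinger metric.** The distance is $d_H(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2\le\sqrt2$. It satisfies $\|\mu-\mu'\|_1\le2d_H(\mu,\mu')$ and does not increase under a stochastic matrix. Upper bounds for the state laws therefore pass to the $\mu_i$.

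**Encodings and stress.** A sequence $p_1,p_2,\ldots\in\mathbb R^d$ is *$\varepsilon$-faithful* if
$$\bigl|\,\|p_i-p_j\|-d_H(\mu_i,\mu_j)\bigr|\le\varepsilon\qquad\text{for all }i,j\ge1.$$
For a context of length $n$,
$$\operatorname{stress}(P)=\frac{\sum_{i<j\le n}(\|p_i-p_j\|-d_H(\mu_i,\mu_j))^2}{\sum_{i<j\le n}d_H(\mu_i,\mu_j)^2}.$$
Let $B$ be the Gram matrix of $\sqrt{\mu_1},\dots,\sqrt{\mu_n}$ after centring, with eigenvalues $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$. The encoding $P_{\rm MDS}$ is the projection of these vectors on their first $d$ principal directions.

**Conventions.** The matrix norm is $\|A\|=\max_x\sum_y|A(x,y)|$. A *dyadic* time is one of $1,2,4,\dots$. The letters $c,C$ denote positive absolute constants that may change from line to line. Landau's function $g(S)$ is the largest least common multiple of positive integers with sum at most $S$. It satisfies $\log g(S)\sim\sqrt{S\log S}$ (Landau, 1903).

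## 3 The Speed of Positional Change

The effect of having finitely many states is clearest in continuous time. For a Markov generator $Q$, write $\nu_t=\nu e^{tQ}$. States unreachable from $\nu$ are discarded, so that $\nu_t>0$ for $t>0$. The Fisher information about time is
$$\mathcal I(t)=\sum_x\frac{\dot\nu_t(x)^2}{\nu_t(x)}.$$
The Hellinger speed is $\frac12\sqrt{\mathcal I(t)}$, and $\|\dot\nu_t\|_1\le\sqrt{\mathcal I(t)}$ by Cauchy–Schwarz.

**Theorem 1 (Speed limit).** *For every generator on $S$ states, every initial law and every $t>0$,*
$$\mathcal I(t)\le(S-1)^2/t^2 .$$

*Proof.* Fix $t$. Put $h_x=\dot\nu_t(x)/\nu_t(x)$, and $J_{xy}=\nu_t(x)Q(x,y)$ for $x\ne y$. Since $\dot\nu_t=\nu_tQ$ and $\ddot\nu_t=\dot\nu_tQ$,
$$\mathcal I'=\sum_y\bigl(2h_y\ddot\nu_t(y)-h_y^2\dot\nu_t(y)\bigr)=-\sum_{x\ne y}J_{xy}(h_y-h_x)^2 .$$
Number the states so that $h$ is non-decreasing, and set
$$\gamma_k=h_{k+1}-h_k,\qquad\Phi_k=\sum_{y>k}\dot\nu_t(y).$$
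As $h$ has mean zero under $\nu_t$, one has $0\le\Phi_k\le\frac12\|\dot\nu_t\|_1\le\frac12\sqrt{\mathcal I}$.

The number $\Phi_k$ is the net flux across the $k$-th cut, so $\Phi_k\le\sum_{x\le k<y}J_{xy}$. Also, $(h_y-h_x)^2\ge\sum_{x\le k<y}\gamma_k^2$ for $x<y$. Hence $-\mathcal I'\ge\sum_k\Phi_k\gamma_k^2$. Summation by parts gives $\mathcal I=\sum_k\Phi_k\gamma_k$, and therefore
$$\mathcal I^2\le\Bigl(\sum_k\Phi_k\gamma_k^2\Bigr)\Bigl(\sum_k\Phi_k\Bigr)\le-\mathcal I'\,\frac{S-1}2\sqrt{\mathcal I}.$$
If $\mathcal I(t)>0$, then $\mathcal I>0$ on $(0,t]$ by monotonicity, and on that interval $(\mathcal I^{-1/2})'\ge1/(S-1)$. Integration gives the claim. ∎

**Remark 2 (Eigenvalues).** Let $K\phi=\zeta\phi$ with $\zeta\ne1$ and $\phi(x_0)=\|\phi\|_\infty=1$. Run the generator $K-I$ from $x_0$. Then $\sqrt{\mathcal I(t)}\ge|\dot\nu_t\phi|=|1-\zeta|e^{-t\operatorname{Re}(1-\zeta)}$. Taking $t=1/\operatorname{Re}(1-\zeta)$ recovers a weak form of the Dmitriev–Dynkin bound, which is needed in Appendix B:
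$$|1-\zeta|\le eS\operatorname{Re}(1-\zeta).\tag{1}$$

## 4 The Positional Length Theorem

**Setup.** Time is discrete from now on. The largest possible change at time $t$, measured in $\ell^1$, is
$$\rho(t)=\|K^t(I-K)\|.$$
The function $\rho$ is non-increasing and at most 2. The following estimate, proved in Appendix A, turns the non-summable rate $t^{-1/2}$ into a bound on the whole sum.

**Proposition 3 (Length estimate).** *Let $t_0$ be dyadic and $\Gamma\ge1$. If $t\rho(t)^2\le\Gamma$ for all $t\ge t_0$, then for every initial law*
$$\sum_{t\ge4t_0^3}d_H(\nu_t,\nu_{t+1})\le C\,\Gamma S.$$

**Theorem 4 (Positional Length Theorem).** *Every $\alpha$-lazy source with $S$ states satisfies*
$$\sum_{i=1}^\infty d_H(\mu_i,\mu_{i+1})\le\frac{CS}\alpha,\qquad d_H(\mu_i,\mu_{i+1})\le\frac{CS}{\alpha i}.$$
*For every $S$ and $\alpha$, there is such a source for which the sum is at least $S/(4\pi\alpha)$. In continuous time, $\int_0^\infty\sqrt{\mathcal I(t)}\,dt\le CS$ for every generator and initial law.*

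*Proof.* Write $K=\alpha I+(1-\alpha)K'$ with $K'$ stochastic. Then $K^t=\sum_kb_t(k)K'^k$, where $b_t$ is the binomial law with parameters $t$ and $1-\alpha$. For $0\le k\le t+1$,
$$\frac{b_t(k)}{b_{t+1}(k)}=\frac{t+1-k}{\alpha(t+1)}.$$
So, with $Y$ binomial with parameters $t+1$ and $\alpha$,
$$\rho(t)\le\|b_t-b_{t+1}\|_1=\mathbb E\Bigl|\frac Y{\alpha(t+1)}-1\Bigr|\le\frac1{\sqrt{\alpha(t+1)}}.$$
Proposition 3 applies with $t_0=1$ and $\Gamma=1/\alpha$. The four omitted terms contribute at most $4\sqrt2$, so $\sum_{t\ge0}d_H(\nu_t,\nu_{t+1})\le CS/\alpha$. The terms of this sum are non-increasing, so the $i$-th is at most $CS/(\alpha i)$. Both bounds pass to the $\mu_i$.

For a generator $Q$, the matrix $e^{hQ}$ is $\frac12$-lazy when $h$ is small. On a compact subinterval of $(0,\infty)$, the polygonal lengths converge to $\frac12\int\sqrt{\mathcal I}$ as $h\to0$, which gives the last assertion. The lower bound is proved in Section 6.1. ∎

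**Remark 5 (Interpretation of laziness).** Any source becomes $\alpha$-lazy if, at each position and with probability $\alpha$, it inserts a filler token and leaves its state unchanged. No irreducibility or reversibility is assumed.

**Conjecture 6 (Sharp constant).** In continuous time, $\int_0^\infty\sqrt{\mathcal I(t)}\,dt\le\pi(S-1)$.

Section 6.2 shows that no smaller bound is possible. The conjecture is not used below.

## 5 An Encoding for All Context Lengths

### 5.1 Sources that are not lazy

A deterministic cycle traces a curve of infinite length. Passing to the period of the chain does not give a uniform bound, because a tiny perturbation makes the period equal to 1 while the rotation persists for a very long time. The period has to be chosen from the *likely* cycles instead. This is done in Appendix B.

**Proposition 7 (Effective period).** *For every stochastic matrix $K$ on $S$ states, there is an integer $1\le q\le g(S)$ such that*
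$$\|K^{qt}(I-K^q)\|\le S^C/t\qquad\text{for all }t\ge1.$$

**Theorem 8 (Length along residue classes).** *For every source with $S$ states, there is an integer $1\le q\le g(S)$ such that, for all $i>qS^C$,*
$$\sum_{j=0}^\infty d_H(\mu_{i+jq},\mu_{i+(j+1)q})\le CS.$$
*For some source with $S$ states, this sum diverges for every $i$ and every $1\le q<g(S)$.*

*Proof.* Take $q$ from Proposition 7. The matrix $K^q$ satisfies the hypothesis of Proposition 3 with $\Gamma=1$ and some $t_0\le S^C$. For $i>4t_0^3q$, write $i-1=r+4t_0^3q$ and apply that proposition to $K^q$ with initial law $\nu_r$. The last assertion is proved in Section 6.3. ∎

**Corollary 9 (Number of distinguishable positions).** *Let $0<\varepsilon\le1$. The positions $1,2,\dots$ can be divided into classes of Hellinger diameter at most $\varepsilon$. At most $CS/(\alpha\varepsilon)$ classes are needed for an $\alpha$-lazy source, and at most $g(S)S^C/\varepsilon$ for any source.*

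*Proof.* Grouping by accumulated length divides a sequence of total length $\ell$ into at most $1+\ell/\varepsilon$ such classes. Apply this to the whole sequence in Theorem 4, or to each of the $q$ tails in Theorem 8. In the second case, each of the first $qS^C$ positions forms a class of its own. ∎

### 5.2 The minimal dimension

Let $d^*(S,\varepsilon)$ be the least $d$ such that every source with $S$ states has an $\varepsilon$-faithful encoding in $\mathbb R^d$. Let $d^*_\alpha(S,\varepsilon)$ be the same quantity for $\alpha$-lazy sources.

**Theorem 10 (Dimension of a faithful encoding).** *For $0<\varepsilon\le\frac12$,*
$$c\log S\;\le\; d_\alpha^*(S,\varepsilon)\;\le\;\frac C{\varepsilon^2}\log\frac S{\alpha\varepsilon},$$
$$c\sqrt{S\log S}\;\le\; d^*(S,\varepsilon)\;\le\;\frac C{\varepsilon^2}\Bigl(\sqrt{S\log S}+\log\frac1\varepsilon\Bigr).$$

*Proof.* Apply Corollary 9 with $\varepsilon/4$, and choose one vector $\sqrt{\mu_i}$ from each class. By the lemma of Johnson and Lindenstrauss (1984), any $m\ge2$ points of a Euclidean space can be mapped into dimension at most $C\varepsilon^{-2}\log m$ with all distances preserved up to a factor $1\pm\varepsilon/4$. Give each position the image of its representative. The error is at most $\varepsilon/2+\sqrt2\,\varepsilon/4<\varepsilon$. Landau's asymptotic formula then gives the stated upper bounds.

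Conversely, suppose that $m$ positions are at mutual Hellinger distance at least 1. Their encodings have mutual distances in $[\frac12,2]$. The open balls of radius $\frac14$ around them are disjoint and lie in a ball of radius $\frac94$, so $m\le9^d$. Section 6.2 gives a lazy source with $m=S$. Section 6.3 gives a source with $\log m\ge c\sqrt{S\log S}$ for large $S$, and bounded $S$ is covered by the lazy example. ∎

### 5.3 The MDS construction

**Proposition 11 (Spectral tail).** *For an $\alpha$-lazy source and all $1\le d\le n$,*
$$\frac1n\sum_{k>d}\lambda_k(B)\le\Bigl(\frac{CS}{\alpha d}\Bigr)^2 .$$
*If $\sigma^2=\operatorname{tr}(B)/n$ is positive, then $\operatorname{stress}(P_{\rm MDS})\le(CS/(\alpha\sigma d))^2$.*

*Proof.* By Theorem 4, the positions fall into at most $d+1$ classes of diameter at most $CS/(\alpha d)$. Every $\sqrt{\mu_i}$ lies within that distance of the affine span of the representatives, which has dimension at most $d$. The quantity $\frac1n\sum_{k>d}\lambda_k(B)$ is the least mean squared distance to such an affine subspace. This proves the first bound.

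Projection gives $\|p_i-p_j\|\le d_H(\mu_i,\mu_j)$. Each term in the numerator of the stress is therefore at most $d_H(\mu_i,\mu_j)^2-\|p_i-p_j\|^2$. These differences sum to $n\sum_{k>d}\lambda_k(B)$, while the denominator equals $n\operatorname{tr}B$. ∎

### 5.4 Unary automata as a special case

A unary probabilistic automaton accepts the word of length $t$ when $a_t=\nu_t(F)$ exceeds a cut point $\theta$, where $F$ is a set of states. The cut point is *$\varepsilon$-isolated* if $|a_t-\theta|\ge\varepsilon$ for all $t$.

The theorem of Rabin (1963) gives an equivalent deterministic automaton with at most $(1+1/\varepsilon)^{S-1}$ states. Milani and Pighizzini (2001) obtained a tight bound of Landau type for its cycle, and showed that its initial path has no bound in terms of $S$ alone. Proposition 7 bounds both parts together.

**Corollary 12.** *A unary probabilistic automaton with $S$ states and an $\varepsilon$-isolated cut point, $0<\varepsilon\le1$, has an equivalent deterministic automaton with at most $g(S)S^C/\varepsilon$ states.*

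*Proof.* Take $q$ and $C$ from Proposition 7, and put $j=\lceil S^C/\varepsilon\rceil$. Then $|a_{t+q}-a_t|\le\varepsilon$ for $t\ge qj$. By isolation, acceptance is $q$-periodic from time $qj$ onwards, so $q(j+1)$ states suffice. ∎

## 6 Extremal Sources

In each example the emitted token is the state itself, so $\mu_i=\nu_{i-1}$.

### 6.1 The noisy cycle: speed and length

Let $R$ be the cyclic shift on $S$ states. Take $K=\alpha I+(1-\alpha)R$, started at 0. The function $\phi(x)=e^{2\pi\mathrm ix/S}$ has eigenvalue $\lambda=\alpha+(1-\alpha)e^{2\pi\mathrm i/S}$, and
$$|1-\lambda|=2(1-\alpha)\sin\frac\pi S,\qquad1-|\lambda|\le1-|\lambda|^2=4\alpha(1-\alpha)\sin^2\frac\pi S.$$
Testing against $\phi$ gives $2d_H(\nu_t,\nu_{t+1})\ge|\lambda|^t|1-\lambda|$. The length is therefore at least
$$\frac{|1-\lambda|}{2(1-|\lambda|)}\ge\frac1{4\alpha\sin(\pi/S)}\ge\frac S{4\pi\alpha}.$$

For the generator $R-I$, the computation of Remark 2 gives a time at which $t\sqrt{\mathcal I(t)}\ge S/(e\pi)$. Theorem 1 is thus sharp up to a constant factor.

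### 6.2 The cascade: separated time scales

Start at state 1. From $x<S$, move to $x+1$ with probability $\theta^{2x}$ and stay otherwise. State $S$ is absorbing. For small $\theta$ the source is $\alpha$-lazy. As $\theta\to0$, the law at time $\lfloor\theta^{1-2x}\rfloor$ tends to the point mass at $x$. This gives $S$ positions whose mutual distances tend to $\sqrt2$.

In the continuous-time version, $\sqrt{\nu_t}$ passes close to $S$ orthogonal points of the unit sphere. Hence $\int\sqrt{\mathcal I}\ge\pi(S-1)-o(1)$.

### 6.3 Parallel cycles: period and dimension

Let $K$ be a permutation of order $g(S)$, and let $\nu$ charge exactly one point of each cycle. For $1\le q<g(S)$, the distance $d_H(\mu_i,\mu_{i+q})$ is positive and independent of $i$. This completes the proof of Theorem 8.

Next, for large $S$, take the largest $k$ such that the first $2k$ primes have sum at most $S$. The $j$-th prime is $O(j\log j)$, so $k\ge c\sqrt{S/\log S}$. Use cycles of these prime lengths, leave the other states fixed, and put mass $1/(2k)$ on one point of each prime cycle. Then
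$$d_H(\mu_i,\mu_j)^2=\frac1k\,\#\{\text{chosen primes not dividing }i-j\}.$$
If $0<|i-j|<k!$, fewer than $k$ primes divide $i-j$. The first $k!$ positions are therefore at mutual distance at least 1. Since $\log k!\ge c\sqrt{S\log S}$, this completes the proof of Theorem 10.

## 7 Discussion and Conclusion

**What has been established.** At fixed accuracy, the positional geometry of a finite-state corpus is limited by the number of states, however long the context. A lazy source has at most linearly many distinguishable positions. An unrestricted source can have $e^{\Theta(\sqrt{S\log S})}$ of them, and cycles of coprime lengths already achieve this. Random filler tokens thus reduce the worst-case dimension from order $\sqrt{S\log S}$ to order $\log S$.

**Open problems.** Conjecture 6 is open. So are the best polynomial in Proposition 7 and the exact dependence on $\varepsilon$ in Theorem 10.

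**Limitations.** Outside Theorem 1, the constants in the upper bounds are large and have not been optimised. Accuracy is additive, so very small distances need not be reproduced in ratio. The results concern exact marginals, without sampling error and without conditioning on a sequence not having ended. Nothing is claimed about training or predictive accuracy.

## Appendix A Proof of the Length Estimate

The length is summed over dyadic time scales. Scales on which the law moves a long way are charged to the decrease of an effective number of states (Lemma 13). Scales on which it moves little are charged to eigenvalues (Lemma 14). Lemma 15 adds up the charges, and Lemma 16 passes from $\ell^1$ to the Hellinger metric.

### A.1 Setup and notation

Put
$$L(t)=t\rho(t),\qquad\Lambda(t)=L(t)+\sqrt{L(t)}.$$
A dyadic $t\ge4$ is *regular* if $\rho(t/4)\le16\rho(t)$. If it is not regular, then $L(t)\le L(t/4)/4$, and so
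$$\Lambda(t)\le\tfrac12\Lambda(t/4).\tag{2}$$
Define
$$G_u(x)=\sum_{r=0}^{u-1}K^r(x,x),\qquad N(u)=\frac1u\sum_xG_u(x).$$
By the strong Markov property, the expected number of visits to $x$ during any $u$ consecutive times is at most $G_u(x)$, from any start. In particular $G_{2u}\le2G_u$. Hence $N$, the effective number of states, is non-increasing along dyadic times, starting from $N(1)=S$. For $\delta\in2^{\mathbb Z}$, set
$$\kappa(\delta)=\begin{cases}N(\delta)-N(2\delta),&\delta\ge1,\\ S/\delta,&\delta<1.\end{cases}$$
Then $\kappa\ge0$ and $\sum_{\delta\ge1}\kappa(\delta)\le S$.

### A.2 Regular scales: two supporting lemmas

**Lemma 13 (Large movement).** *Let $t$ be regular with $L(t)\ge2^{27}$. Define $\delta\in2^{\mathbb Z}$ by*
$$2^{14}\le\delta\,t\rho(t)^2<2^{15}.\tag{3}$$
*Then $L(t)\le2^{39}\kappa(\delta)$.*

*Proof.* Write $\rho=\rho(t)$, and define $W\in2^{\mathbb Z}$ by $2^{-11}<W\rho\le2^{-10}$. Then
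$$L(t)\le2^{26}\,W/\delta,\tag{4}$$
so $W\ge2\delta$. If $W\le1$, then $\delta<1$ and (4) already proves the claim. Assume that $W\ge2$, and put $D=\max(\delta,1)$. Then $2D\le W\le t/4$.

*A bounded martingale.* Choose a state $x_0$ and a real function $\phi$ with $|\phi|\le1$ and $K^t(I-K)\phi(x_0)=\rho$. Start the chain at $x_0$, and put
$$F(r,x)=K^{t+1-r}\phi(x),\qquad\Delta(r,x)=F(r+1,x)-F(r,x)=K^{t-r}(I-K)\phi(x).$$
The process $M_r=F(r,X_r)$, $0\le r\le t+1$, is a martingale bounded by 1. Hence $\sum_r\mathbb E(M_{r+1}-M_r)^2\le1$. Moreover, $\mathbb E\,\Delta(r,X_r)=\rho$ for all $r\le t$. For $r<t/2$, regularity gives
$$|\Delta(r,x)|\le16\rho,\qquad|\Delta(r+1,x)-\Delta(r,x)|\le\rho(t/4)^2\le2^8\rho^2.\tag{5}$$

*Escape from the current state.* Let $T$ be uniform on $\{0,\dots,t/4-1\}$ and independent of the chain. Let $\mathcal G$ be the event $\Delta(T,X_T)\ge\rho/2$. Since $\rho\le\rho/2+16\rho\Pr(\mathcal G)$, one has $\Pr(\mathcal G)\ge1/32$.

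On $\mathcal G$, the second bound in (5) gives $\Delta(T+u,X_T)\ge\rho/4$ for $0\le u\le W$. If in addition $X_{T+u}=X_T$, then
$$M_{T+u}-M_T=F(T+u,X_T)-F(T,X_T)\ge u\rho/4.$$
Let $v\in\{D,2D,\dots,W/2\}$. Each increment of $M$ lies between times $T$ and $T+2v$ with probability at most $8v/t$, so $\mathbb E(M_{T+2v}-M_T)^2\le8v/t$. The martingale maximal inequality, applied conditionally on $T$, yields
$$\Pr\bigl(\mathcal G,\ X_{T+u}=X_T\text{ for some }u\in[v,2v)\bigr)\le\frac{16}{v^2\rho^2}\cdot\frac{8v}t=\frac{2^7}{vt\rho^2}.$$
By (3), the sum over $v$ is at most $2^8/(Dt\rho^2)\le1/64$. Therefore the escape probability
$$\eta(x)=\Pr\nolimits_x\bigl(X_u\ne x\text{ for all }u\in[D,W)\bigr)$$
satisfies $\mathbb E\,\eta(X_T)\ge1/64$.

*Counting states.* Stopping at the first visit to $x$ from time $D$ onwards gives, at each state $x$,
$$G_W\le G_D+(1-\eta)G_W,\qquad G_{2D}\le G_D+(1-\eta)G_D.$$
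Hence $\eta^2G_W\le\eta G_D\le2G_D-G_{2D}$. The range of $T$ splits into blocks of length $W$, so $\Pr(X_T=x)\le G_W(x)/W$. Consequently
$$2^{-12}\le\mathbb E\,\eta(X_T)^2\le\frac1W\sum_x\bigl(2G_D(x)-G_{2D}(x)\bigr)=\frac{2D}W\bigl(N(D)-N(2D)\bigr).$$
In both cases of the definition of $\kappa$, this gives $W/\delta\le2^{13}\kappa(\delta)$. The claim follows from (4). ∎

**Lemma 14 (Small movement).** *For real $t>0$, let $Z_t=(I+t(I-K))^{-1}$ and $Y_t=t(I-K)Z_t^2$. Then*
$$\sum_{t\text{ dyadic}}\|Y_t\|^{1/2}\le10S.$$
*Moreover, $L(t)\le(1+16L(t))^2\,\|Y_t\|$ for every regular $t$.*

*Proof.* With $\beta=t/(1+t)$, the matrix $Z_t=(1-\beta)\sum_r\beta^rK^r$ is stochastic, and $Y_t=-t\,\partial_tZ_t$. Let $\tau_x$ and $\tau_x^+$ be the hitting time and the return time of $x$. Decomposing at visits to $x$ gives
$$Z_t(y,x)=\mathbb E_y[\beta^{\tau_x}]\,Z_t(x,x),\qquad Z_t(x,x)=\Bigl(\mathbb E_x\sum_{0\le r<\tau_x^+}\beta^r\Bigr)^{-1}.$$
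The second formula shows that $Y_t(x,x)\ge0$. The factor $\mathbb E_y[\beta^{\tau_x}]$ lies in $[0,1]$ and is non-decreasing in $t$, so the first shows that $Y_t(y,x)\le Y_t(x,x)$.

The positive entries in any row of $Y_t$ thus sum to at most $\operatorname{tr}Y_t$. Each row sums to zero, so $\|Y_t\|\le2\operatorname{tr}Y_t$.

Let $z_k$ run over the non-zero eigenvalues of $I-K$, with multiplicity. Since $\operatorname{Re}z_k\ge0$,
$$\operatorname{tr}Y_t=\sum_k\frac{tz_k}{(1+tz_k)^2}\le\sum_k\min\Bigl(t|z_k|,\frac1{t|z_k|}\Bigr).$$
For each $k$, the square roots of these minima sum to less than 7 over dyadic $t$. The first claim follows by subadditivity of the square root.

For the second claim, write $tK^t(I-K)=Y_t\,(K^{t/2}Z_t^{-1})^2$. For regular $t$, one has $\|K^{t/2}Z_t^{-1}\|\le1+t\rho(t/2)\le1+16L(t)$. ∎

### A.3 Summation over scales

**Lemma 15.** *Under the hypothesis of Proposition 3, the sum of $\Lambda(t)$ over dyadic $t\ge t_0^3$ is at most $C\Gamma S$.*

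*Proof.* *Regular scales.* If $t$ is regular and $L(t)<2^{27}$, Lemma 14 gives $\Lambda(t)\le C\|Y_t\|^{1/2}$. These scales contribute at most $CS$.

Group the other regular scales $t\ge t_0$ according to the value of $\delta$ in (3). Within a group,
$$2^{14}t/\delta\le L(t)^2<2^{15}t/\delta,\qquad L(t)\le2^{39}\kappa(\delta).$$
The group is therefore finite. Comparison with a geometric series bounds the sum of $\Lambda(t)\le2L(t)$ over the group by $C\kappa(\delta)$. The hypothesis forces $\delta\ge2^{14}/\Gamma$, so the relevant values of $\kappa(\delta)$ sum to at most $S+\Gamma S$. Altogether, the regular scales $t\ge t_0$ contribute at most $C\Gamma S$.

*All scales.* From a dyadic $t\ge t_0^3$, descend through $t,t/4,t/16,\dots$ to the first scale $s$ that is regular or lies in $\{t_0,2t_0\}$. By (2), $\Lambda(t)\le\sqrt{s/t}\,\Lambda(s)$.

The scales that lead to a given regular $s$ contribute at most $2\Lambda(s)$. For $s\in\{t_0,2t_0\}$, the trivial bound $\Lambda(s)\le4s$ shows that the contribution is at most $8s\sqrt{s/t_0^3}\le C$. ∎

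### A.4 Passage to the Hellinger metric

The last lemma uses a discrete form of the inequality of Glaeser (1963) for non-negative functions.

**Lemma 16.** *For integers $s\ge1$ and $t\ge4s$, and any initial law, $d_H(\nu_t,\nu_{t+1})\le4\Lambda(s)/s$.*

*Proof.* Write $\rho=\rho(s)$. The case $\rho=0$ is trivial. Otherwise put $w=\min(s,\lceil1/\rho\rceil)$, so that $w\rho\le3$ and $1/w\le\rho+1/s$. Fix a state $x$, let $f(r)=\nu_r(x)$, and put
$$a=\max(f(t),f(t+1)),\qquad b_x=|f(t+1)-f(t)|,$$
$$m_x=\max_{|r-t|\le w}|f(r+2)-2f(r+1)+f(r)|.$$
Suppose that $b_x>0$. Moving $k$ steps from the larger of the two values, in the direction of the smaller, gives
$$0\le a-kb_x+\tbinom k2m_x\qquad(1\le k\le w).$$
If $k=\lceil2a/b_x\rceil$ is at most $w$, this yields $b_x^2/a\le2m_x$. Otherwise $2a/b_x>w$, and $b_x^2/a\le2b_x/w$. Since $(\sqrt{f(t+1)}-\sqrt{f(t)})^2\le b_x^2/a$, it follows that
$$d_H(\nu_t,\nu_{t+1})^2\le2\sum_xm_x+\frac2w\sum_xb_x.$$
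Here $\sum_xb_x\le\rho$. Bound $m_x$ by the absolute second difference at $t-w$ plus the next $2w$ absolute third differences. As $t-w\ge3s$,
$$\sum_xm_x\le\|K^{3s}(I-K)^2\|+2w\|K^{3s}(I-K)^3\|\le\rho^2+2w\rho^3\le7\rho^2.$$
Therefore $d_H(\nu_t,\nu_{t+1})^2\le16\rho^2+2\rho/s\le16\Lambda(s)^2/s^2$. ∎

*Proof of Proposition 3.* By Lemma 16, the times $4s\le t<8s$ contribute at most $16\Lambda(s)$. Sum over dyadic $s\ge t_0^3$ and apply Lemma 15. ∎

## Appendix B Construction of the Effective Period

### B.1 Likely cycles and the spectrum

**Lemma 17 (Selection of cycles).** *There are positive integers $\ell_1,\dots,\ell_m$, with sum at most $S$, that have the following property. For every state $x_0$, there are a state $y$, an index $k$ and a time $r\le3S$ with*
$$K^r(x_0,y)\ge S^{-16},\qquad K^{r+\ell_k}(x_0,y)\ge S^{-16}.$$

*Proof.* For $1\le\ell\le S$, let $u(x,\ell)$ be the probability, starting from $x$, that $X_0,\dots,X_{\ell-1}$ are distinct and $X_\ell=x$. Call $(x,\ell)$ *likely* if $u(x,\ell)\ge S^{-3}$. For a likely pair, define
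$$V(x,\ell)=\{z:\ K^j(x,z)K^{\ell-j}(z,x)\ge S^{-5}\text{ for some }0\le j<\ell\}.$$
The closed paths of length $\ell$ from $x$ that visit a state outside $V(x,\ell)$ have total probability less than $S^2\cdot S^{-5}$. Some simple cycle of length $\ell$ therefore lies inside $V(x,\ell)$, and $|V(x,\ell)|\ge\ell$.

Choose a maximal family of likely pairs $(x_k,\ell_k)$ whose sets $V$ are pairwise disjoint. Then $\sum_k\ell_k\le S$.

From any $x_0$, a state is repeated within $S$ steps. Considering the first repetition gives
$$\sum_{a=0}^{S-1}\sum_{\ell=1}^S\sum_xK^a(x_0,x)\,u(x,\ell)\ge1.$$
Some term is at least $S^{-3}$. For this term, $(x,\ell)$ is likely and $K^a(x_0,x)\ge S^{-3}$. By maximality, $V(x,\ell)$ shares a state $z$ with some $V(x_k,\ell_k)$. Passing from $x_0$ through $x$ and $z$ gives $K^r(x_0,x_k)\ge S^{-13}$ for some $r\le3S$. Since $K^{\ell_k}(x_k,x_k)\ge S^{-3}$, the state $y=x_k$ has the required property. ∎

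Set $q=\operatorname{lcm}(\ell_1,\dots,\ell_m)$, so that $q\le g(S)$.

**Lemma 18 (Location of the spectrum).** *Every eigenvalue $\lambda$ of $K$ satisfies $|1-\lambda^q|\le2S^{30}(1-|\lambda|^q)$.*

*Proof.* Put $\gamma=1-|\lambda|$. The claim is immediate if $\gamma\ge S^{-30}$, so assume that $\gamma<S^{-30}$. Take an eigenfunction with $\phi(x_0)=\|\phi\|_\infty=1$. For $u\le4S$,
$$\mathbb E_{x_0}|\phi(X_u)-\lambda^u|^2\le1-|\lambda|^{2u}\le8S\gamma.$$
Take $y$, $r$ and $\ell=\ell_k$ from Lemma 17. Both $\lambda^r$ and $\lambda^{r+\ell}$ lie within $\sqrt{8S^{17}\gamma}$ of $\phi(y)$. Since $|\lambda|^r\ge\frac12$ and $S\ge2$, the number $\zeta=\lambda^\ell$ satisfies
$$|1-\zeta|\le4\sqrt{8S^{-13}}\le\frac1{eS}.$$
Apply (1) to $K^\ell$, and use the identity $2\operatorname{Re}(1-\zeta)=1-|\zeta|^2+|1-\zeta|^2$. The quadratic term can be absorbed into the left-hand side, leaving $|1-\zeta|\le2eS(1-|\zeta|)$. Finally,
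$$|1-\lambda^q|\le|1-\zeta|\sum_{0\le j<q/\ell}|\zeta|^j\le2eS\,(1-|\lambda|^q).\qquad∎$$

### B.2 From the spectrum to the norm

The final step combines two known ideas. One is a resolvent bound polynomial in the dimension, of which Davies and Simon (2006) give a stronger form. The other is the passage from Ritt's resolvent condition to decay of consecutive differences (Lyubich, 1999; Nagy and Zemánek, 1999). A proof is included to track the dependence on $S$.

**Lemma 19.** *Let $A$ be a stochastic matrix on $S$ states whose eigenvalues satisfy $|1-\lambda|\le M(1-|\lambda|)$, where $M\ge1$. Then $\|A^t(I-A)\|\le C(S^4M)^3/t$ for all $t\ge1$.*

*Proof.* *Resolvent bound.* Fix $|z|>1$, and let $b$ be the distance from $z$ to the spectrum. Every eigenvalue satisfies $1-|\lambda|\le|z-\lambda|$, so $|z-1|\le(1+M)b\le2Mb$.

An entry of $(zI-A)^{-1}$ has the form $U(z)/\chi(z)$, where $\chi$ is the characteristic polynomial and $\deg U<S$. Put $z_s=z+sz/|z|$. For $s\in[b/S^3,b/S]$,
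$$|\chi(z_s)|\le(1+1/S)^S|\chi(z)|\le e|\chi(z)|,\qquad\Bigl|\frac{U(z_s)}{\chi(z_s)}\Bigr|\le\frac1{|z_s|-1}\le\frac{S^3}b.$$
The polynomial $s\mapsto U(z_s)/\chi(z)$ is thus bounded by $eS^3/b$ on this interval.

By Chebyshev's inequality, a polynomial of degree at most $S$ that is bounded by 1 on $[-1,1]$ is bounded by $(|x|+\sqrt{x^2-1})^S$ at real $|x|>1$. After rescaling the interval, $s=0$ corresponds to $|x|=(S^2+1)/(S^2-1)$, where this factor is $((S+1)/(S-1))^S\le9$. Summing over a row gives
$$\|(zI-A)^{-1}\|\le\frac{9eS^4}b\le\frac{M'}{|z-1|},\qquad M'=50S^4M.$$

*Contour integral.* Since $(I-A)(zI-A)^{-1}=I+(1-z)(zI-A)^{-1}$,
$$\|(I-A)(zI-A)^{-3}\|\le2M'^3|z-1|^{-2}.$$
With $R=1+1/t$, Cauchy's formula gives
$$\binom{t+2}2A^t(I-A)=\frac1{2\pi\mathrm i}\oint_{|z|=R}z^{t+2}(I-A)(zI-A)^{-3}\,dz.$$
The mean of $|z-1|^{-2}$ over this circle is $1/(R^2-1)\le t/2$, and $R^{t+3}\le8e$. The right-hand side therefore has norm at most $CM'^3t$, which proves the lemma. ∎

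*Proof of Proposition 7.* By Lemma 18, Lemma 19 applies to $A=K^q$ with $M=2S^{30}$. Since $S\ge2$, the constant factor can be absorbed into the exponent. ∎
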